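# Exact minimax rates for differentially private kernel learning with smooth and nonsmooth losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee, Park and Ahn (2025) showed that, under eigenvalue decay $\mu_i\asymp i^{-1/\gamma}$, differential privacy adds about $(n\epsilon)^{-2/(2+\gamma)}$ to the excess risk of kernel regression, and at most this much for smooth Lipschitz losses. We determine the minimax risk up to constant factors, and we remove the smoothness requirement. For convex Lipschitz losses with smoothness of order $p\in[1,2]$, the rate is $n^{-1/2}+(n\epsilon)^{-1+\gamma/(2+(p-1)\gamma)}$. The case $p=1$ includes the hinge and quantile losses. For the squared loss, the privacy cost is $(n\epsilon)^{-2/(2+\gamma)}$ with bounded responses and $(\log(n\epsilon)/(n\epsilon))^{2/(2+\gamma)}$ under the Bernstein condition. All these rates are attained with pure differential privacy, by a chain of exponential mechanisms acting on clipped Gaussian process increments. Allowing a very small $\delta>0$, we also obtain the exact rate under source and embedding conditions with an unknown covariate distribution, which answers an open problem of Lee, Park and Ahn. Finally, we show that these conditions lower the privacy cost even without local strong convexity.

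## 1 Introduction

Differential privacy (DP) limits the influence of each observation on a released predictor (Dwork et al., 2006). Kernel methods are difficult to privatize because their hypothesis spaces are infinite-dimensional. The usual remedies are random Fourier features (Chaudhuri et al., 2011) and perturbation by a Gaussian process (Hall et al., 2013).

Lee, Park and Ahn (2025), abbreviated LPA below, improved on both by using Gaussian random projections. Their main result, Theorems 3 and 4, identifies the exponent $2/(2+\gamma)$ of the privacy cost in kernel regression. The upper bound needs $\delta>0$ and suppresses logarithmic factors, and the lower bound loses an arbitrarily small power of $n\epsilon$. Under a source condition of order $r>1/2$, their two bounds differ polynomially. They ask whether the optimal rate can be reached under the source condition and an embedding property of order $\beta$. Their results for other losses require smoothness, and benefit from $r>1/2$ only under local strong convexity.

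We find the minimax risk up to constants in the four settings below. The table lists the privacy terms. Here $m=n\epsilon$, except that $m=n\epsilon/\log(n\epsilon)$ for the squared loss with responses that satisfy only the Bernstein condition.

| Setting | Upper bound of LPA | Exact order |
|---|---|---|
| Squared loss, $r=\frac12$, $\beta=1$ | $(n\epsilon)^{-\frac2{2+\gamma}}$ up to logarithms, $\delta>0$ | $m^{-\frac2{2+\gamma}}$, also for $\delta=0$ |
| Nonsmooth Lipschitz loss, $r=\frac12$, $\beta=1$ | not covered | $(n\epsilon)^{-1+\frac\gamma2}$, also for $\delta=0$ |
| Well-specified squared loss, or smooth and locally strongly convex loss | $(n\epsilon)^{-\frac{4r}{4r+\gamma}}$ | $m^{-\frac{4r}{2r+\gamma+\beta}}$ |
| Smooth Lipschitz loss, $\gamma+\beta>2r$ | $(n\epsilon)^{-\frac2{2+\gamma}}$ | $(n\epsilon)^{-\frac{4r}{2r+\gamma+\beta}}$ |

None of the rates in the last column contains $\log(1/\delta)$, and none requires knowledge of the covariate distribution.

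Our predictor is a sum of increments, each clipped to a prescribed range. The sensitivity of an increment is proportional to its range. Coarse increments have a large range but carry little information about the target, while fine increments have a small range and carry more. Sampling each increment at its own temperature exploits this trade-off.

Section 2 states the model, and Section 3 gives the algorithm. Sections 4 and 5 treat the squared loss and Lipschitz losses. Section 6 adds the source condition and local strong convexity. Proofs are in the Appendix.

### 1.1 Notation

We write $\|\cdot\|_p$ for the norm of $L^p(P_X)$ and omit the subscript when $p=2$. The symbol $\|\cdot\|$ also denotes the operator norm, and $|\cdot|$ is the norm of a feature space. For an operator $A$, let $A_\lambda=A+\lambda I$. Clipping is denoted by $[t]_h=\max(-h,\min(t,h))$. Population and empirical averages are $P$ and $P_n$. Constants in $\lesssim$ and $\asymp$ depend only on the exponents and constants in the assumptions.

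### 1.2 Related works

Besides the results above, LPA attain the exponent $4r/(2r+\gamma+\beta)$ for the squared loss when $P_X$ is known. Without eigenvalue decay, Song et al. (2021) and Arora et al. (2022) study private generalized linear models, where the dimension-free exponents are $1/2$ for nonsmooth and $2/3$ for smooth losses. Li et al. (2022) analyze noisy gradient descent under decaying restricted Lipschitz coefficients. In our parametrization their nonsmooth exponent is $1/(1+\gamma)$, which is smaller than $1-\gamma/2$ for every $\gamma\in(0,1)$. Chen et al. (2025) characterize private linear regression under general designs up to dimension-dependent factors. Maciazek (2026) analyzes the privacy of ordinary Gaussian process posterior samples.

Our algorithm combines the exponential mechanism (McSherry and Talwar, 2007) with the multilevel Gibbs distribution of Asadi and Abbe (2020). Related forms of chaining appear in PAC-Bayesian theory (Audibert and Bousquet, 2007), online regression (Gaillard and Gerchinovitz, 2015) and private query release (Błasiok et al., 2019). Our Gaussian relative entropy calculation is of the kind used by Seeger et al. (2008). The ingredients we add are the clipped Gaussian process chain, its privacy analysis, and clipping levels that lose no logarithms.

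Section 6 also uses the projections of LPA, recursive private preconditioning (Kamath et al., 2019), iterative localization (Feldman et al., 2020) and median selection (Hsu and Sabato, 2016). The lower bounds use the coupling form of Assouad's method (Acharya et al., 2021) on orthogonal atoms, similar to the constructions of Arora et al. and LPA.

## 2 Problem formulation

### 2.1 Kernel method

We observe $n$ independent copies of $(X,Y)$. Let $k$ be a measurable kernel with $k(x,x)\le\kappa^2$ and separable reproducing kernel Hilbert space $\mathcal H$. The risk is $\mathcal E(f)=\mathbb E\,\ell(Y,f(X))$. We assume that it has a minimizer $f_*$ over $\mathcal H$. In Sections 4 and 5 we require only $\|f_*\|_{\mathcal H}\le R$.

For a feature map $\Phi$, define
$$Sv=\langle v,\Phi(\cdot)\rangle\in L^2(P_X),\qquad \Sigma=S^*S,\qquad L=SS^*,$$
$$N_x(\lambda)=\langle\Phi(x),\Sigma_\lambda^{-1}\Phi(x)\rangle,\qquad N(\lambda)=\mathbb E N_X(\lambda)=\operatorname{tr}(LL_\lambda^{-1}).$$
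The default is $\Phi(x)=k(x,\cdot)$. A superscript indicates another feature map.

**Assumption 1 (Capacity and embedding).** For some $\gamma\in(0,1)$ and $\beta\in[\gamma,1]$, we have $N(\lambda)\le Q\lambda^{-\gamma}$ and $N_x(\lambda)\le Q\lambda^{-\beta}$ for all $\lambda>0$ and almost every $x$.

Let $(\mu_i,\phi_i)$ be the eigenpairs of $L$. The first inequality follows from $\mu_i\lesssim i^{-1/\gamma}$. The second follows from the embedding property $\sum_i\mu_i^\beta\phi_i(x)^2\lesssim1$, and it is automatic for $\beta=1$. Unlike LPA, we do not assume that $\mathcal{GP}(0,k)$ has bounded paths.

**Assumption 2 (Squared loss).** The loss is $\ell(y,t)=(y-t)^2$, and $\mathbb E[e^{|Y|/B}\mid X]\le e$.

Since $f_*$ is bounded, this is the Bernstein condition of LPA up to constants. Let $\mathcal P_{\rm sq}$ be the class of problems satisfying Assumptions 1 and 2, and let $\mathcal P_{\rm bd}$ be its subclass with $|Y|\le B$.

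**Assumption 3 (Lipschitz loss of order $p\in[1,2]$).** The loss is convex and $c_1$-Lipschitz in $t$, with $|\ell(y,0)|\le c_0$. For a subgradient $\ell'$,
$$\ell(y,t+s)\le\ell(y,t)+\ell'(y,t)s+c_2|s|^p .$$

Every convex Lipschitz loss satisfies the last inequality with $p=1$. The Lipschitz-smooth losses of LPA satisfy it with $p=2$. Let $\mathcal P_p$ be the class satisfying Assumptions 1 and 3.

### 2.2 Privacy

An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if $\mathbb P(\mathcal M(\mathcal D)\in A)\le e^\epsilon\,\mathbb P(\mathcal M(\mathcal D')\in A)+\delta$ for all events $A$ and all datasets that differ in one record. Throughout, $0\le\delta\le\epsilon\le1$, and $n\epsilon$ exceeds a sufficiently large constant.

We use three standard facts (Dwork and Roth, 2014). Privacy parameters add under adaptive composition. They do not accumulate across disjoint batches. A statistic with Euclidean sensitivity $\Delta$ becomes $(\epsilon,\delta)$-DP after adding $\mathcal N(0,2\Delta^2\epsilon^{-2}\log(2/\delta)I)$.

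The minimax risk of a class is
$$\mathfrak R(\mathcal P)=\sup_{k,\ell}\ \inf_{\tilde f\ (\epsilon,\delta)\text{-DP}}\ \sup_{P:\,(k,\ell,P)\in\mathcal P}\ \big\{\mathbb E\,\mathcal E(\tilde f)-\mathcal E(f_*)\big\}.$$
Thus the learner knows the kernel, the loss and the class constants, but not $P_X$. As in LPA, the output need not belong to $\mathcal H$. For lower bounds we take $\kappa,Q,R,B,c_0,c_1,c_2$ to be sufficiently large constants. We set
$$m=\frac{n\epsilon}{\log(n\epsilon)}\ \text{ for }\mathcal P_{\rm sq},\qquad m=n\epsilon\ \text{ for all other classes}.$$

## 3 A chaining-based DP kernel learning algorithm

### 3.1 Clipped Gaussian process chains

Write $\Phi=(\Phi_i)$ in a fixed orthonormal basis. For a sequence $\omega$, let $G_\omega(x)=\sum_i\omega^{(i)}\Phi_i(x)$, with value zero where the series diverges. Under $\pi_j=\mathcal N(0,\tau_j^2I)$, this is a Gaussian process with covariance $\tau_j^2\langle\Phi(x),\Phi(x')\rangle$.

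Given $\omega_0,\dots,\omega_J$, put $G_j=G_{\omega_j}$ and $G_{-1}=0$. Starting from an offset $f_{-1}$, which is zero unless specified, define
$$f_j=f_{j-1}+[G_j-G_{j-1}]_{h_j},\qquad Z_j(x,y)=\ell(y,f_j(x))-\ell(y,f_{j-1}(x)).$$
Without clipping, the sum would telescope to $G_J$. With clipping, the levels from $j$ onward move any prediction by at most $H_j=\sum_{i\ge j}h_i$.

### 3.2 The algorithm and its privacy analysis

**Algorithm 1 (Chained exponential mechanism).**

*Input:* the data, a $\Lambda$-Lipschitz loss, features $\Phi$ and an offset. For $0\le j\le J$: a scale $\tau_j$, a clipping level $h_j$, a temperature $T_j$ and a weight $\theta_j\in[0,1/(2\Lambda h_j)]$.

1. Define $V_J(\omega_{0:J})=P_n\sum_j(Z_j+\theta_jZ_j^2)$.
2. For $j=J,\dots,0$, define $V_{j-1}(\omega_{0:j-1})=-T_j\log\int e^{-V_j/T_j}\,d\pi_j(\omega_j)$.
3. For $j=0,\dots,J$, draw $\omega_j$ with density $e^{-(V_j-V_{j-1})/T_j}$ relative to $\pi_j$.

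*Output:* $\hat f=f_J$.

**Theorem 1.** Algorithm 1 is $(\epsilon,0)$-DP whenever $\sum_j6\Lambda H_j/(nT_j)\le\epsilon$.

Given positive numbers $K_j$, which will bound relative entropies, we always choose $T_j\ge T_j^0$, where
$$W=\sum_j\sqrt{H_jK_j},\qquad T_j^0=\frac{6\Lambda W}{n\epsilon}\sqrt{\frac{H_j}{K_j}},\qquad\text{so that}\qquad\sum_jT_j^0K_j=\frac{6\Lambda W^2}{n\epsilon}.\tag{1}$$
This choice satisfies the condition of Theorem 1.

## 4 Excess risk analysis with squared loss

For the squared loss we truncate the responses, run Algorithm 1 on two halves of the data, and average the two clipped outputs.

**Theorem 2.** Suppose $\gamma+\beta>1$, which always holds when $\beta=1$. For $\mathcal P\in\{\mathcal P_{\rm sq},\mathcal P_{\rm bd}\}$ and every $\delta\in[0,\epsilon]$,
$$\mathfrak R(\mathcal P)\asymp n^{-\frac1{1+\gamma}}+m^{-\frac2{1+\gamma+\beta}}.$$

For $\beta=1$, this sharpens both halves of the main result of LPA and shows that pure and approximate privacy have the same cost. It also shows that the logarithm caused by truncating light-tailed responses cannot be avoided. The theorem does not assume $\mathbb E[Y\mid X]=f_*(X)$.

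To see the gain from chaining, take $\beta=1$. Describing $f_*$ to squared error $u$ requires relative entropy of order $u^{-\gamma}$, so a single exponential mechanism gives the bound $u+u^{-\gamma}/m$. In the chain, most of this entropy is spent on increments of range about $u^{\gamma/2}$. The bound becomes $u+u^{-\gamma/2}/m$.

## 5 DP kernel learning with Lipschitz loss

Define
$$\alpha_p(r)=1-\frac{\gamma+\beta-2r}{2\beta+(p-1)(2r+\gamma-\beta)}.$$
In particular, $\alpha_2(r)=4r/(2r+\gamma+\beta)$.

**Theorem 3.** Let $p\in[1,2]$ and $\delta\in[0,\epsilon]$. If $\gamma+\beta>1$, then
$$\mathfrak R(\mathcal P_p)\asymp n^{-1/2}+(n\epsilon)^{-\alpha_p(1/2)}.$$
If $\gamma+\beta\le1$, then
$$\frac1{\sqrt n}+\frac1{n\epsilon}\ \lesssim\ \mathfrak R(\mathcal P_p)\ \lesssim\ \frac1{\sqrt n}+\frac{\log^{5/2}(n\epsilon)}{n\epsilon}.\tag{2}$$

Under the eigenvalue condition alone, the exponent is $1-\gamma/(2+(p-1)\gamma)$. It increases from $1-\gamma/2$ at $p=1$ to $2/(2+\gamma)$ at $p=2$. Smoothness therefore changes the privacy cost polynomially, although it does not affect the non-private term.

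## 6 Improved excess risk rates under additional conditions

All classes in this section satisfy the following condition. Its case $r=1/2$ is the setting of Sections 4 and 5.

**Assumption 4 (Source condition).** For some $r\in[1/2,1]$, we have $f_*=L^rg$ with $\|g\|\le R$.

Let $\mathcal P_{\rm lsc}$ be the subclass of $\mathcal P_2$ that also satisfies the next condition.

**Assumption 5 (Local strong convexity).** Whenever $\|f-f_*\|_\infty\le R_{\rm lsc}$, we have $\mathcal E(f)-\mathcal E(f_*)\ge\frac\mu2\|f-f_*\|^2$.

LPA impose this inequality on the larger $L^2$ ball. For lower bounds we take $\mu,R_{\rm lsc}\le1/2$.

The algorithms of this section use the Gaussian mechanism in auxiliary steps. These steps are polynomially more accurate than required, so $\delta$ does not enter the rates. We need only
$$\log(n/\delta)\le(n\epsilon)^{\eta_0},\tag{3}$$
where $\eta_0>0$ is a small constant depending on $(r,\gamma,\beta)$. For example, (3) holds for large $n$ if $\delta\ge n^{-C}$ and $\epsilon\ge n^{-1+c}$.

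**Theorem 4.** Let $\mathcal P$ be $\mathcal P_{\rm lsc}$, or the subclass of $\mathcal P_{\rm sq}$ or $\mathcal P_{\rm bd}$ with $\mathbb E[Y\mid X]=f_*(X)$. Under (3),
$$\mathfrak R(\mathcal P)\asymp n^{-\frac{2r}{2r+\gamma}}+m^{-\frac{4r}{2r+\gamma+\beta}}.$$
If $r=1/2$ and $\gamma+\beta>1$, then (3) is unnecessary and $\delta=0$ is allowed.

This answers the open problem of LPA. The exponent exceeds their $4r/(4r+\gamma)$ whenever $(r,\beta)\ne(1/2,1)$. The next result shows that, when $\gamma+\beta>2r$, the same privacy term is attainable without curvature.

**Theorem 5.** Under (3), if $\gamma+\beta>2r$, then
$$\mathfrak R(\mathcal P_2)\asymp n^{-1/2}+(n\epsilon)^{-\frac{4r}{2r+\gamma+\beta}}.$$
If $\gamma+\beta\le2r$, then (2) holds for $\mathcal P_2$.

Both theorems rely on a private substitute for the eigensystem of $L$.

**Proposition 1 (Private spectral features).** Suppose that Assumptions 1 and 4 and condition (3) hold, and that $(r,\beta)\ne(1/2,1)$. Let
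$$\lambda=n^{-1/(2r+\gamma)}\vee m^{-2/(2r+\gamma+\beta)}.$$
There is an $(\epsilon,\delta)$-DP algorithm that uses half of the data and returns $z:\mathcal X\to\mathbb R^D$ and $s_1,\dots,s_D\ge\lambda$. With probability at least $1-n^{-3}$, they satisfy:

- (a) $\|Pzz^\top-I\|\le1/40$ and $\max_is_i\lesssim1$.
- (b) For all $t>0$, $\#\{i:s_i\ge t\}\lesssim t^{-\gamma}$ and $\sup_x\sum_{s_i\ge t}z_i(x)^2\lesssim t^{-\beta}$.
- (c) Some $v$ satisfies $\sum_iv_i^2s_i^{-2r}\lesssim1$ and $\|f_*-v^\top z\|\lesssim\lambda^r$. Moreover, $v^\top z$ is within $1/n$ of the closure of $\mathcal H$ in $L^2(P_X)$.

The second bound in (b) holds with probability one.

The lower bounds in Theorems 2–5 are all cases of the following result.

**Theorem 6.** Let $r\in[1/2,1]$ and $\delta\in[0,\epsilon]$. The classes in Theorem 4 have minimax risk at least a constant times the rate displayed there. For every $p\in[1,2]$,
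$$\mathfrak R(\mathcal P_p)\gtrsim n^{-1/2}+(n\epsilon)^{-\min\{1,\alpha_p(r)\}}.$$
These bounds hold even if $P_X$ is known. If $\beta>\gamma$, they hold for a single kernel and design, independent of $n$ and $\epsilon$, that have $\mu_i\asymp i^{-1/\gamma}$ and the embedding property.

## 7 Discussion

Chaining the exponential mechanism gives the exact order of the privacy cost for the squared loss and for convex Lipschitz losses of every order $p\in[1,2]$. Combined with private spectral features, it also gives exact rates under source and embedding conditions.

The results have several limitations. Unlike the algorithms of LPA, Algorithm 1 is not known to run in polynomial time. Our bounds are in expectation, and tuning uses the class parameters. Theorem 4 assumes a well-specified model for the squared loss. For $\beta=1$, the fixed kernel in Theorem 6 has unbounded Gaussian paths, so assuming bounded paths could change the rate by a subpolynomial factor. Finally, a logarithmic gap remains in (2), and we do not know whether Theorem 6 is sharp when both $p<2$ and $r>1/2$.

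## Appendix A Proofs

### A.1 Proof of Theorem 1

Let $V_j$ and $V_j'$ correspond to neighboring datasets. Since $|Z_j+\theta_jZ_j^2|\le\frac32\Lambda h_j$, we can write $V_J-V_J'=\sum_jd_j$, where $d_j$ depends only on $\omega_{0:j}$ and $|d_j|\le3\Lambda h_j/n$.

The map $V_j\mapsto V_{j-1}$ is monotone and commutes with adding a function of $\omega_{0:j-1}$. Backward induction therefore gives, with $H_{J+1}=0$,
$$\Big|V_j-V_j'-\sum_{i\le j}d_i\Big|\le\frac{3\Lambda H_{j+1}}n .$$
Hence $|(V_j-V_{j-1})-(V_j'-V_{j-1}')|\le6\Lambda H_j/n$. Dividing by $T_j$ and summing shows that the log ratio of the two joint densities is at most $\epsilon$. ∎

### A.2 Oracle inequalities

For the squared loss and for $\mathcal P_{\rm lsc}$, we run Algorithm 1 with a working loss $\bar\ell$, whose risk is $\bar{\mathcal E}$. Choose or enlarge the constant $B$ so that $B\ge\|f_*\|_\infty$.

- For $\mathcal P_{\rm lsc}$, let $\bar\ell(y,t)=\ell(y,[t]_B)$ and $f_\circ=f_*$.
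- For the squared loss, let $\bar\ell(y,t)=([y]_{B'}-[t]_B)^2$ and $f_\circ(x)=\mathbb E[[Y]_{B'}\mid X=x]$. Here $B'=B$ for $\mathcal P_{\rm bd}$, and $B'=2B\log(n\epsilon)$ for $\mathcal P_{\rm sq}$.

In each case $\Lambda/(n\epsilon)\lesssim1/m$ and $\|f_\circ\|_\infty\le B$. Furthermore, for all $f$,
$$\bar{\mathcal E}(f)-\bar{\mathcal E}(f_\circ)\asymp\|[f]_B-f_\circ\|^2\le\|f-f_\circ\|^2.\tag{4}$$
For the squared loss, the first relation is an equality. For $\mathcal P_{\rm lsc}$, the lower bound follows from convexity and Assumption 5 applied at $f_*+s([f]_B-f_*)$, with $s=1\wedge R_{\rm lsc}/(2B)$. The upper bound follows from Assumption 3, because Assumption 5 forces the derivative at $f_*$ to vanish in all bounded directions.

Under Assumption 2, $\mathbb E[(|Y|-B')_+\mid X]\lesssim(n\epsilon)^{-2}$. Truncating the responses thus changes the excess risk of any predictor bounded by $B$ by $O((n\epsilon)^{-2})$. This is negligible in all our bounds.

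**Lemma 1.** Let $\rho=\bigotimes_j\rho_j$ be a distribution of $\omega_{0:J}$ that may depend on $P$ but not on the data. Put $\mathcal K=\sum_jT_j\,\mathrm{KL}(\rho_j\|\pi_j)$.

(a) If $T_j\ge\sum_{i\ge j}1/(n\theta_i)$ for all $j$, then
$$\mathbb E\,\mathcal E(\hat f)\le\mathbb E_\rho\mathcal E(f_J)+\Lambda^2\sum_j\theta_j\mathbb E_\rho\|f_j-f_{j-1}\|^2+\mathcal K.$$

(b) Use the loss $\bar\ell$ and $\theta_j=0$. For every $c>0$ there is a constant $C$ such that, if all $T_j\ge C/n$, then every nonrandom $\bar f$ with $\|\bar f\|_\infty\le B$ satisfies
$$\mathbb E\,\bar{\mathcal E}(\hat f)\le\mathbb E_\rho\bar{\mathcal E}(f_J)+\mathcal K+c\,\mathbb E\|[\hat f]_B-\bar f\|^2.$$

(c) In the setting of (b), with $C$ large enough,
$$\mathbb E\|[\hat f]_B-f_\circ\|^2\lesssim\mathbb E_\rho\|f_J-f_\circ\|^2+\mathcal K.$$

*Proof.* Let $I_j=\mathbb E[(V_{j-1}-V_j)/T_j]\ge0$, the expected conditional relative entropy of the $j$th draw with respect to $\pi_j$. The Gibbs variational inequality gives $V_{j-1}\le\int V_j\,d\rho_j+T_j\mathrm{KL}(\rho_j\|\pi_j)$. Telescoping and iterating this inequality, we obtain
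$$\mathbb EV_J+\sum_jT_jI_j=\mathbb EV_{-1}\le\mathbb E_\rho P\sum_j(Z_j+\theta_jZ_j^2)+\mathcal K.\tag{5}$$
We also use the following consequence of the same variational inequality. Suppose $F$ depends on the data and on $\omega_{0:j}$, and $\mathbb Ee^F\le1$ for every fixed $\omega_{0:j}$. Then $\mathbb EF\le\sum_{i\le j}I_i$ when $\omega_{0:j}$ is drawn by the algorithm.

(a) Since $e^{-s-s^2}\le1-s$ for $|s|\le1/2$, we may take $F=n\theta_j(PZ_j-P_nZ_j-\theta_jP_nZ_j^2)$. Dividing by $n\theta_j$ and summing gives
$$\mathbb E\sum_jPZ_j\le\mathbb EV_J+\sum_j\frac1{n\theta_j}\sum_{i\le j}I_i\le\mathbb EV_J+\sum_iT_iI_i.$$
Now apply (5) and $\sum_jPZ_j=\mathcal E(f_J)-\mathcal E(f_{-1})$.

(b) Let $U=\bar\ell(Y,f_J(X))-\bar\ell(Y,\bar f(X))$. Then $|U|\le\Gamma\,|[f_J(X)]_B-\bar f(X)|$, where $\Gamma=c_1$ or $\Gamma=2(|Y|+B)$. Use $e^{-s}\le1-s+s^2e^{|s|}$ and the conditional exponential moment of $\Gamma$. For all $\theta$ below a constant,
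$$\log Pe^{-\theta U}\le-\theta PU+C'\theta^2\|[f_J]_B-\bar f\|^2.$$
It follows that
$$\mathbb E(P-P_n)U\le C'\theta\,\mathbb E\|[\hat f]_B-\bar f\|^2+\frac1{n\theta}\sum_jI_j.$$
Choose $\theta\le c/C'$ and $C=1/\theta$, and apply (5).

(c) Apply (b) with $\bar f=f_\circ$ and a small $c$, and use (4). ∎

### A.3 Gaussian comparison distributions

Let $f=\langle v,\Phi\rangle$. We will choose $\rho$ so that the processes $e_j=G_j-f$ are independent, centered and Gaussian. With $\mathrm{ex}_h(t)=t-[t]_h$,
$$f_J-f_{-1}-f=e_J-\sum_{j\ge1}\mathrm{ex}_{h_j}(e_j-e_{j-1})-\mathrm{ex}_{h_0}(f+e_0).\tag{6}$$
Since $\mathrm{ex}_h$ is odd, every term except the last has mean zero at each $x$. If $h_0\ge2\|f\|_\infty$, the last term is bounded in absolute value by $|\mathrm{ex}_{h_0/2}(e_0)|$.

**Lemma 2.** Let $e$ be a centered Gaussian process with $\operatorname{Var}e(x)\le b^2$ for almost every $x$. For $p\in[1,2]$,
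$$\mathbb E\|\mathrm{ex}_h(e)\|_p^p\le3h^{p-2}\exp\!\big(-h^2/(4b^2)\big)\,\mathbb E\|e\|^2.$$

*Proof.* Pointwise, $|\mathrm{ex}_h(e)|^p\le h^{p-2}e^2\mathbf 1\{|e|>h\}$. Apply the Cauchy–Schwarz inequality and the Gaussian tail bound, then integrate over $x$. ∎

For the rest of this subsection, suppose that $\Phi$ satisfies Assumption 1 and that $|v|$ and $\sup_x|\Phi(x)|$ are bounded by constants. Set
$$a=\frac{1+\gamma-\beta}2,\qquad u_j=4^{-j},\qquad\tau_j^2=u_j^\gamma,\qquad K_j=u_j^{-\gamma},\qquad\rho_j=\mathcal N\big(v,\tau_j^2u_j\Sigma_{u_j}^{-1}\big).$$
The operator $u_j\Sigma_{u_j}^{-1}$ is an invertible trace-class perturbation of the identity. Hence $\rho_j$ is equivalent to $\pi_j$, and the Gaussian relative entropy formula gives
$$\mathrm{KL}(\rho_j\|\pi_j)\le\frac{|v|^2}{2\tau_j^2}+\frac12\sum_i\log\Big(1+\frac{\mu_i}{u_j}\Big)=\frac{|v|^2}{2\tau_j^2}+\frac12\int_{u_j}^\infty\frac{N(t)}t\,dt\lesssim K_j.$$
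Also $\operatorname{Var}e_j(x)=\tau_j^2u_jN_x(u_j)$. Therefore
$$\operatorname{Var}e_j(x)\lesssim u_j^{2a},\qquad\mathbb E_\rho\|e_j\|^2\lesssim u_j,\qquad\mathbb E_\rho\|f_j-f_{j-1}\|^2\lesssim u_j.\tag{7}$$

**Lemma 3.** Suppose $\gamma+\beta>1$, or equivalently $a<\gamma$. Fix $a<a_1<\gamma<a_2<1$. Let $u=4^{-j_*}$ be small, let $J\ge j_*$, and set
$$h_j=u^a(u_j/u)^{a_1}\quad(j\le j_*),\qquad h_j=u^a(u_j/u)^{a_2}\quad(j>j_*).$$
Then
$$W^2\lesssim u^{a-\gamma},\qquad\mathbb E_\rho\|f_J-f\|_p^p\lesssim u^{1-(2-p)a}+u_J^{p/2},\qquad\|\mathbb E_\rho f_J-f\|\lesssim u.$$

*Proof.* The $h_j$ decrease geometrically, so $H_j\lesssim h_j$. The products $h_jK_j$ equal $u^{a-\gamma}$ at $j_*$ and decay geometrically on both sides. This bounds $W$.

Since $h_0=u^{a-a_1}$, we have $h_0\ge2\|f\|_\infty$ for small $u$. Put $q_j=u_j/u$. By Lemma 2 and (7), the $p$th moment of the $j$th clipping term in (6) is at most a constant times
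$$u^{1-(2-p)a}\times\begin{cases}q_j\exp\big(-c\,q_j^{2(a_1-a)}\big),&j\le j_*,\\[2pt] q_j^{\,1-(2-p)a_2},&j>j_*.\end{cases}$$
The $p$th roots of the second factors have a bounded sum. Together with $\mathbb E_\rho\|e_J\|_p^p\lesssim u_J^{p/2}$, Minkowski's inequality gives the second claim.

Only the last term of (6) contributes to the mean. Lemma 2 bounds its norm by $C\exp(-ch_0^2)\lesssim u$. ∎

### A.4 Proof of the upper bound in Theorem 2

Apply Lemma 3 with $f=f_*$, $p=2$, $J=j_*$ and
$$u\asymp n^{-1/(1+\gamma)}\vee m^{-2/(1+\gamma+\beta)}.$$
Use the loss $\bar\ell$, with $\theta_j=0$ and $T_j=T_j^0+C/n$. By (1),
$$\mathcal K\lesssim u^{a-\gamma}/m+u^{-\gamma}/n\lesssim u.$$
By (4) and Lemma 3,
$$\mathbb E_\rho\bar{\mathcal E}(f_J)-\bar{\mathcal E}(f_*)\le\mathbb E_\rho\|f_J-f_*\|^2+2\langle\mathbb E_\rho f_J-f_*,\,f_*-f_\circ\rangle\lesssim u.$$

Run the algorithm independently on two batches of size $\lfloor n/2\rfloor$, which affects only constants. Let $F_1,F_2$ be the outputs clipped at $B$. Put $\tilde f=(F_1+F_2)/2$ and $\bar f=\mathbb EF_1$. The bias–variance identity gives
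$$\mathbb E\,\bar{\mathcal E}(\tilde f)=\mathbb E\,\bar{\mathcal E}(F_1)-\tfrac12\mathbb E\|F_1-\bar f\|^2.$$
Lemma 1(b) with $c=1/2$ now yields $\mathbb E\,\bar{\mathcal E}(\tilde f)-\bar{\mathcal E}(f_*)\lesssim u$. ∎

For $\mathcal P_{\rm lsc}$, the same parameters together with Lemma 1(c) and (4) give excess risk $O(u)$ from a single run. This proves the upper bound in the last sentence of Theorem 4.

### A.5 Proof of the upper bounds in Theorem 3

We bound $\mathbb E\,\mathcal E(\hat f)-\mathcal E(f)$ for any $f=\langle v,\Phi\rangle$ with $|v|\lesssim1$. Use the original loss and
$$\theta_j^{-1}=\sqrt{nu_j/K_j}+2c_1h_j,\qquad T_j=T_j^0+\sum_{i\ge j}\frac1{n\theta_i}.$$
Then $T_j\lesssim T_j^0+\sqrt{u_j/(nK_j)}+H_j/n$. We have $\sum_jH_jK_j\le W^2$, and $\sum_j\sqrt{u_jK_j}\lesssim1$ because $\gamma<1$. Combining Lemma 1(a) with (1), (7) and Assumption 3 gives
$$\mathbb E\,\mathcal E(\hat f)-\mathcal E(f)\lesssim\|\mathbb E_\rho f_J-f\|+\mathbb E_\rho\|f_J-f\|_p^p+\frac{W^2}m+\frac1{\sqrt n}.\tag{8}$$

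If $\gamma+\beta>1$, apply Lemma 3 with $u\asymp m^{-1/(\beta+(p-1)a)}$ and $u_J\le1/n$. Since $\beta-\gamma=1-2a$,
$$u^{a-\gamma}/m\asymp u^{1-(2-p)a}\asymp m^{-\alpha_p(1/2)}.$$
Thus (8) gives the stated rate.

If $\gamma+\beta\le1$, then $\gamma\le a\le1/2$. Take $u_J\asymp m^{-2}$ and $h_j=Cu_j^a\sqrt{\log m}$. There are $O(\log m)$ levels, and $H_jK_j\lesssim\sqrt{\log m}$. Hence $W^2\lesssim\log^{5/2}m$. For large $C$, Lemma 2 shows that every clipping term in (6) has $p$th and second moments $O(m^{-4})$. The first two terms in (8) are therefore $O(1/m)$. ∎

### A.6 Proof of Proposition 1

We first show that a partial random projection preserves both the source condition and the quantities $N_x$.

**Lemma 4.** Let $\Phi$ be a square-integrable feature map with $N^\Phi(\lambda)\le\bar N$, where $\bar N\ge1$. Let $\Pi$ be a finite-rank orthogonal projection with $\|\Pi^\perp\Sigma\Pi^\perp\|\le\tau$, where $\tau\ge\lambda$. Let $\zeta_1,\dots,\zeta_M$ be independent centered Gaussian processes with covariance $\langle\Pi^\perp\Phi(x),\Pi^\perp\Phi(x')\rangle$, and put
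$$\Psi=\big(\Pi\Phi,\ M^{-1/2}\zeta_1,\dots,M^{-1/2}\zeta_M\big).$$

(i) If $M\ge C(\tau/\lambda)^{2r-1}\bar N$, then $\|(L_\lambda^\Psi)^{-r}(L_\lambda^\Phi)^r\|\le3$ with probability at least $1-e^{-\bar N}$.

(ii) For fixed $x$ and $t>0$, each of the bounds $N_x^\Psi(t)\le2N_x^\Phi(t)$ and $|\Psi(x)|^2\le2|\Phi(x)|^2$ holds with probability at least $1-e^{-M/8}$.

*Proof.* (i) Write $L=L^\Phi$ and $\Gamma=S\Pi^\perp S^*$. Then $\Gamma\preceq L$, $\|\Gamma\|\le\tau$, and
$$E:=L^\Psi-L=\frac1M\sum_i\zeta_i\otimes\zeta_i-\Gamma.$$
Consider $U=\lambda^{r-1/2}L_\lambda^{-r}\zeta_1$ and $U'=\tau^{1/2-r}L_\lambda^{r-1}\zeta_1$. The covariance of $U$ is at most $LL_\lambda^{-1}$. The covariance of $U'$ has the same nonzero eigenvalues as
$$\tau^{1-2r}\Gamma^{1/2}L_\lambda^{2r-2}\Gamma^{1/2}\preceq\tau^{1-2r}\Gamma\Gamma_\lambda^{2r-2}\preceq2\Gamma\Gamma_\lambda^{-1},$$
where we used operator monotonicity of powers in $[0,1]$. Thus the covariance of $(U,U')$ has norm at most $3$ and trace at most $3\bar N$.

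For such a Gaussian vector and $M\ge\bar N$, the sample covariance has operator-norm error $O(\sqrt{\bar N/M})$ with probability at least $1-e^{-\bar N}$ (Koltchinskii and Lounici, 2017, Corollary 2). Its off-diagonal block gives $\|L_\lambda^{-r}EL_\lambda^{r-1}\|\le1/2$.

The self-adjoint operator $L_\lambda^{-1/2}EL_\lambda^{-1/2}$ is similar to this one, so its norm is also at most $1/2$. Hence $L_\lambda^\Psi\preceq\frac32L_\lambda$. As in the auxiliary lemmas of LPA, write
$$(L_\lambda^\Psi)^{-r}L_\lambda^r=(L_\lambda^\Psi)^{1-r}L_\lambda^{r-1}\big(I+L_\lambda^{-r}EL_\lambda^{r-1}\big)^{-1}.$$
By operator monotonicity again, the norm is at most $2(3/2)^{1-r}\le3$.

(ii) We have
$$N_x^\Phi(t)=\min\big\{\|\psi\|^2+|b|^2/t:\ \Phi(x)=P(\psi\Phi)+b\big\}.$$
Take the minimizing pair and apply the Gaussian linear map that defines $\Psi$. Almost surely, $\Psi(x)=P(\psi\Psi)+b'$, where $|b'|^2$ is distributed as $|\Pi b|^2+|\Pi^\perp b|^2\chi_M^2/M$. Since $\mathbb P(\chi^2_M>2M)\le e^{-M/8}$, the first bound follows. The second follows from the same calculation with $b=\Phi(x)$. ∎

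We now prove the proposition. Put $\mathcal L=\log(n/\delta)$. The definition of $\lambda$ gives
$$n^{-1}\le\lambda^{2r+\gamma},\qquad(n\epsilon)^{-1}\le m^{-1}\le\lambda^{r+(\gamma+\beta)/2},\qquad n^{-1}\le\lambda\le(n\epsilon)^{-1/4}.\tag{9}$$
By (3), $\mathcal L\le\lambda^{-4\eta_0}$. We choose $\eta_0$ so that each of the finitely many expressions $\mathcal L^C\lambda^c$ with $c>0$, here and in A.7, is $o(1)$ as $n\epsilon\to\infty$. In particular, $\lambda^{-\gamma}\gg\log n$. The proof uses $O(\log n)$ events, each with failure probability $O(n^{-4})$, and we work on their intersection. Split the available data into two batches.

**Step 1: a first projection.** Apply Lemma 4 with $\Pi=0$ and $M_1\asymp\lambda^{1-2r-\gamma}$ to obtain $\Psi_1$.

Call $x$ *regular* if it satisfies Assumption 1 and, for every projection made so far, the bounds of Lemma 4(ii) hold at all $t=2^i\lambda\in[\lambda,1]$. For almost every fixed $x$, regularity fails with probability at most $n^{-100}$. The projected feature vector has bounded fourth moment. By the Cauchy–Schwarz inequality, Fubini's theorem and Markov's inequality, we may therefore assume
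$$P\big[(1+|\Psi_1|^2)\mathbf 1\{\text{not regular}\}\big]\le n^{-20}.\tag{10}$$
For $t\ge\lambda$, it follows that $N^{\Psi_1}(t)\lesssim t^{-\gamma}$, and that $N_x^{\Psi_1}(t)\lesssim t^{-\beta}$ at regular points.

**Step 2: a smaller projection.** On the first batch, replace by zero any vector $\Psi_1(x_i)$ whose squared norm exceeds $2\kappa^2$. Release the empirical second moment by the Gaussian mechanism, and symmetrize it. An $M\times M$ standard Gaussian matrix has norm $O(\sqrt M)$ with probability at least $1-e^{-M}$. Together with Hoeffding's inequality in Hilbert space, (9) and (10), this bounds the operator-norm error relative to $\Sigma^{\Psi_1}$ by
$$C\sqrt{\mathcal L}\Big(\frac1{\sqrt n}+\frac{\sqrt{M_1}}{n\epsilon}\Big)\lesssim\sqrt{\mathcal L}\,\big(\lambda^{r+\gamma/2}+\lambda^{(1+\beta)/2}\big)=o(\lambda^{1/2}).$$

Let $\Pi$ project onto the eigenvectors of the released matrix with eigenvalues at least $2\lambda^{1/2}$. Then $\|\Pi^\perp\Sigma^{\Psi_1}\Pi^\perp\|\le3\lambda^{1/2}$. Weyl's inequality gives $\operatorname{rank}\Pi\le2N^{\Psi_1}(\lambda)\lesssim\lambda^{-\gamma}$.

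Apply Lemma 4 to $\Psi_1$ and $\Pi$. The result $\Psi$ has dimension $M\lesssim\lambda^{1/2-r-\gamma}$. As before, (10) and its consequences hold for $\Psi$. Two uses of Lemma 4(i) give
$$f_*=(L_\lambda^\Psi)^rg',\qquad\|g'\|\le9R.$$
From now on, $S$ and $\Sigma$ refer to $\Psi$.

**Step 3: preconditioning.** By (10), we may assume that all points in the second batch are regular. Let $\hat\Sigma$ be their empirical second moment. Apply the matrix Bernstein inequality (Tropp, 2012) to the vectors $\Sigma_\lambda^{-1/2}\Psi\,\mathbf 1\{\text{regular}\}$, whose squared norms are $O(\lambda^{-\beta})$. Since $\mathcal L\lambda^{-\beta}/n=o(1)$,
$$\|\Sigma_\lambda^{-1/2}(\hat\Sigma-\Sigma)\Sigma_\lambda^{-1/2}\|=o(1).$$

Set $A_0=(4\kappa^2+1)I\succeq\hat\Sigma_\lambda$ and $\xi_0=10^{-3}$. Perform $J'=\lceil\log(1/\lambda)\rceil$ rounds, each with budget $(\epsilon/J',\delta/J')$. In round $j$, form the vectors $A_j^{-1/2}\Psi(x_i)$ and replace by zero those whose squared norm exceeds $C\lambda^{-\beta}$. Release their symmetrized noisy second moment $C_j$, and put
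$$A_{j+1}=A_j^{1/2}(C_j+\xi_0I)_+A_j^{1/2}+\lambda I,$$
where $(\cdot)_+$ is the positive part.

The noise has norm at most a constant times
$$\mathcal L^2\lambda^{-\beta}\sqrt M/(n\epsilon)\lesssim\mathcal L^2\lambda^{(2r+1-2\beta)/4}.$$
The exponent is positive because $(r,\beta)\ne(1/2,1)$, so this norm is at most $\xi_0$. If $A_j\succeq\hat\Sigma_\lambda$, no vector is replaced, and
$$\hat\Sigma_\lambda\preceq A_{j+1}\preceq\hat\Sigma_\lambda+2\xi_0A_j.$$
By induction, $A=A_{J'}$ satisfies $0.99A\preceq\Sigma_\lambda\preceq1.01A$.

**Step 4: the features.** Let $(s_i,b_i)$ be the eigenpairs of $A$. Retain those with $s_i\ge100\lambda$, and set $z_i=s_i^{-1/2}\langle b_i,\Psi\rangle$. Then $0.98I\preceq Pzz^\top\preceq1.01I$, and for $t\ge\lambda$,
$$\sum_{s_i\ge t}z_i(x)^2\le2\Psi(x)^\top(A+tI)^{-1}\Psi(x)\le3N_x^\Psi(t).$$
Taking expectations gives the counting bound in (b). The pointwise bound in (b) holds at regular points. We enforce it everywhere by setting $z(x)=0$ wherever it fails. By (10), this changes $z$ by at most $n^{-9}$ in $L^2$. The case $t<\lambda$ follows from $t=\lambda$, so (a) and (b) hold.

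For (c), let $w=\Sigma_\lambda^{-1}S^*f_*$. Then
$$\|f_*-Sw\|=\lambda\|(L_\lambda^\Psi)^{r-1}g'\|\lesssim\lambda^r,\qquad|\Sigma_\lambda^{1/2-r}w|=|\Sigma_\lambda^{-1/2}S^*g'|\lesssim1.$$
Put $v_i=s_i^{1/2}\langle b_i,w\rangle$ for every eigenpair. Since $2r-1\in[0,1]$, operator monotonicity gives $\sum_iv_i^2s_i^{-2r}=w^\top A^{1-2r}w\lesssim1$. The discarded part of $Sw$ has squared norm at most $1.01\sum_{s_i<100\lambda}v_i^2\lesssim\lambda^{2r}$. The coordinates of $\Psi$ lie almost surely in the closure of $\mathcal H$, which completes (c).

Privacy holds for all datasets, because every sensitivity bound was enforced explicitly. ∎

### A.7 Proof of the upper bound in Theorem 4

The case $(r,\beta)=(1/2,1)$ was proved in A.4. Otherwise $2r>\beta$. Apply Proposition 1 and condition on its event. The final output will be bounded by $B$, so the complementary event is negligible. We have
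$$D\le\bar D\asymp\lambda^{-\gamma},\qquad|z|\le\bar z\asymp\lambda^{-\beta/2},\qquad|v|\lesssim1,\qquad\|f_\circ-v^\top z\|\lesssim\lambda^r.$$

**Lemma 5 (One refinement).** There is a constant $C_1$ with the following property. Let $1\le b\le\mathcal L^4$ and $\Delta\ge C_1b\lambda^r$. Given $w$, an $(\epsilon,\delta)$-DP procedure on two fresh batches of size $n'=\lfloor n/b\rfloor$ returns $w'$. If $|w-v|\le\Delta$, then $|w'-v|\le\Delta/6$ with probability at least $0.9$.

*Proof.* Let $\xi$ be a small constant and $C_1=\xi^{-3}$. Implicit constants in this proof do not depend on $\xi$.

On the first batch, run Algorithm 1 with loss $\bar\ell$, features $z$, offset $w^\top z$, $\theta_j=0$, $T_j=T_j^0+C/n'$, and
$$\tau_j=2^{J-j}\frac{\xi\Delta}{\sqrt{\bar D}},\qquad h_j=(3/2)^{J-j}\tau_j\bar z,\qquad K_j=4^{j-J}\frac{\bar D}{\xi^2}.$$
Take $J$ large enough that $h_0\ge2\Delta\bar z$.

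The distributions $\rho_j=\mathcal N(v-w,\tau_j^2I)$ have relative entropy at most $K_j$. Since $h_jK_j$ is proportional to $(3/4)^{J-j}$, we have $W^2\lesssim\xi^{-1}\Delta\bar z\sqrt{\bar D}$. By (1) and (9),
$$\mathcal K\lesssim b\big(\xi^{-1}\Delta\lambda^r+\xi^{-2}\lambda^{2r}\big)\lesssim\xi^2\Delta^2.$$
By (6) and Lemma 2,
$$\big(\mathbb E_\rho\|f_J-v^\top z\|^2\big)^{1/2}\lesssim\xi\Delta\Big(1+\sum_{i\ge0}2^ie^{-c(9/4)^i}\Big)\lesssim\xi\Delta.$$
Lemma 1(c) thus gives $\mathbb E\|[\hat f]_B-v^\top z\|^2\lesssim\xi^2\Delta^2$.

We next convert this nonlinear predictor into a linear one. Let $\psi=\big[[\hat f]_B-w^\top z\big]_{\Delta\bar z}$. Since $|(v-w)^\top z|\le\Delta\bar z$, the extra clipping does not increase the error, and
$$\mathbb E\|\psi-(v-w)^\top z\|^2\lesssim\xi^2\Delta^2.$$
On the second batch, release $w'=w+P_{n'}(\psi z)+\text{noise}$ by the Gaussian mechanism, with sensitivity $2\Delta\bar z^2/n'$. Proposition 1(a) gives
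$$|w+P(\psi z)-v|\le\Delta/40+2\|\psi-(v-w)^\top z\|.$$
The sampling error and the noise have second moments at most, respectively,
$$\frac{\bar z^2\,\mathbb E\|\psi\|^2}{n'}\lesssim b\,\Delta^2\lambda^{2r+\gamma-\beta},\qquad\frac{C\bar D\Delta^2\bar z^4\mathcal L}{(n'\epsilon)^2}\lesssim b^2\mathcal L\,\Delta^2\lambda^{2r-\beta}.$$
Both are $o(\Delta^2)$. For small $\xi$, Markov's inequality completes the proof. ∎

Let $\Delta_t=C_22^t\lambda^r$. Choose $t_0=O(\log(1/\lambda))$ so that $\Delta_{t_0}$ exceeds the known bound on $|v|$. Start from $w=0$, and for $t=t_0,\dots,1$ do the following.

1. Apply Lemma 5 independently $\lceil C_3t\rceil$ times, with $\Delta=\Delta_t$ and $b=C_4t^3$.
2. Select a candidate that lies within $\Delta_t/3$ of more than half of the candidates. If there is none, select $w$.
3. Replace $w$ by the projection of the selected point onto the ball of radius $\Delta_t$ around $w$.

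Suppose $|w-v|\le\Delta_t$ at the start of round $t$. For large $C_3$, Hoeffding's inequality shows that more than half of the candidates lie within $\Delta_t/6$ of $v$, except with probability $8^{-t}$. In that case the new error is at most $\Delta_t/2=\Delta_{t-1}$.

Since $\sum_tt^{-2}<\infty$, all batches fit disjointly into the unused half of the data when $C_4$ is large. Then choose $C_2$ so that $C_22^t\ge C_1C_4t^3$ for all $t$, which makes Lemma 5 applicable.

If the first failure occurs in round $t$, the final error is at most $\Delta_t+\sum_{i\le t}\Delta_i\le3\Delta_t$. Therefore
$$\mathbb E|w-v|^2\le\Delta_0^2+9\sum_{t\ge1}8^{-t}\Delta_t^2\lesssim\lambda^{2r}.$$
Release $[w^\top z]_B$. By (4), its expected excess risk is $O(\lambda^{2r})$. The procedure is $(\epsilon,\delta)$-DP because the batches are disjoint. ∎

### A.8 Proof of the upper bounds in Theorem 5

Theorem 3 covers $r=1/2$. For $r>1/2$, apply Proposition 1 and define $\Phi'=(s_i^rz_i)_i$. By part (a), with $t=u^{1/(2r)}$,
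$$N_x^{\Phi'}(u)\lesssim\sum_iz_i(x)^2\min\{1,(s_i/t)^{2r}\}.$$
Group the indices with $s_i<t$ into dyadic ranges. Part (b) and $2r>\beta$ give
$$N_x^{\Phi'}(u)\lesssim t^{-\beta}\sum_{j\ge0}2^{-(2r-\beta)j}\lesssim u^{-\beta/(2r)}.$$
The same argument gives $N^{\Phi'}(u)\lesssim u^{-\gamma/(2r)}$ and $|\Phi'|\lesssim1$. Thus $\Phi'$ satisfies Assumption 1 with exponents $\gamma/(2r)$ and $\beta/(2r)$. By part (c), $f=v^\top z$ has a bounded coefficient vector with respect to $\Phi'$.

Apply A.5 with $p=2$ and features $\Phi'$ on the unused half of the data. This bounds $\mathbb E\,\mathcal E(\hat f)-\mathcal E(f)$ by the stated rates.

The derivative of $\mathcal E$ at $f_*$ is a bounded functional on $L^2(P_X)$ that vanishes on $\mathcal H$. Part (c) and Assumption 3 therefore give $\mathcal E(f)-\mathcal E(f_*)\lesssim\lambda^{2r}+1/n$, which is within those rates. Finally, $\|\hat f\|_\infty\le H_0\lesssim n$ always holds, so the failure event of Proposition 1 contributes $O(n^{-2})$. ∎

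### A.9 Proof of Theorem 6

**The design.** For $\lambda\in(0,1]$, let $d=\lfloor\lambda^{-\gamma}\rfloor$. Give mass $q=\lambda^\beta$ to each of the points $1,\dots,d$, and give the remaining mass to $0$. Set $k(i,i)=\lambda^{1-\beta}$ for $1\le i\le d$, and let $k$ vanish elsewhere. The nonzero eigenvalues of $L$ all equal $\lambda$, and
$$N(t)=\frac{d\lambda}{\lambda+t}\le t^{-\gamma},\qquad N_i(t)=\frac{\lambda^{1-\beta}}{\lambda+t}\le t^{-\beta}.$$
Put $a=(2r+\gamma-\beta)/2$ and $h=\lambda^a$. For $\sigma\in\{\pm1\}^d$, define $f_\sigma(i)=\sigma_ih$ and $f_\sigma(0)=0$. Then $\|L^{-r}f_\sigma\|^2=dqh^2\lambda^{-2r}\le1$.

**The reduction.** Let $Y=0$ at the point $0$, and let $Y$ have law $\nu_{\sigma_i}$ at the point $i$. Suppose that under $\nu_\pm$ the conditional risk is minimized at $\pm h$. Suppose also that a prediction which is zero or has the wrong sign has conditional excess risk at least $\Gamma$. We claim that
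$$nq\epsilon\,\mathrm{TV}(\nu_+,\nu_-)\le\tfrac16\quad\text{or}\quad nq\,\mathrm{KL}(\nu_+\|\nu_-)\le\tfrac12\qquad\Longrightarrow\qquad\mathfrak R\ge\frac{dq\Gamma}4.\tag{11}$$

Consider two sign vectors that differ in one coordinate. Their samples can be coupled with expected Hamming distance $nq\,\mathrm{TV}(\nu_+,\nu_-)$. Changing one record changes the law of a private output by at most $e^\epsilon-1+\delta\le3\epsilon$ in total variation. Under the first condition, the two output laws are therefore within $1/2$ in total variation. Under the second, Pinsker's inequality gives the same conclusion. For uniform $\sigma$, each sign is thus missed with probability at least $1/4$. Summing over the atoms proves (11).

**Squared loss.** Let $\nu_\pm$ be supported on $\{-1,1\}$ with mean $\pm h$. For small $\lambda$, we have $\Gamma=h^2$, $\mathrm{TV}=h$ and $\mathrm{KL}\lesssim h^2$. Hence $dq\Gamma\asymp\lambda^{2r}$. Condition (11) holds when $\lambda$ is a small multiple of either $n^{-1/(2r+\gamma)}$ or $(n\epsilon)^{-2/(2r+\gamma+\beta)}$. This proves the bound for $\mathcal P_{\rm bd}$ and the non-private term for $\mathcal P_{\rm sq}$.

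For the privacy term in $\mathcal P_{\rm sq}$, let $\nu_\pm$ put mass $h/\log(1/h)$ at $\pm\log(1/h)$ and the rest at $0$. The mean is $\pm h$, and $\mathbb Ee^{|Y|}\le1+1/\log(1/h)\le e$. Now $\mathrm{TV}=h/\log(1/h)$. If $\lambda$ is a small multiple of $m^{-2/(2r+\gamma+\beta)}$, then $\log(1/h)\gtrsim\log(n\epsilon)$, and (11) applies.

**Lipschitz losses.** Take $\mathcal Y=[-3,3]$ and $\ell(y,t)=\varphi(t-y)$, where $\varphi(0)=0$ and $\varphi'(t)=\operatorname{sign}(t)\min\{|t|^{p-1},1\}$. This loss satisfies Assumption 3. It is the absolute loss for $p=1$ and the Huber loss for $p=2$.

For $p=1$, let $\nu_\pm$ be the point mass at $\pm h$. For $p>1$, let $\nu_\pm$ put mass $1/2$ at $0$, mass $(1\pm h^{p-1})/4$ at $3$, and mass $(1\mp h^{p-1})/4$ at $-3$. On $[-1,1]$, the conditional risk is then $\frac12(|t|^p/p\mp h^{p-1}t)$ plus a constant.

In both cases the minimizer is $\pm h$, with $\Gamma\asymp h^p$ and $\mathrm{TV}\le h^{p-1}$. Take $\lambda$ to be a small multiple of $(n\epsilon)^{-1/(\beta+(p-1)a)}$. Then (11) gives
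$$\mathfrak R(\mathcal P_p)\gtrsim\lambda^{2r-(2-p)a}\asymp(n\epsilon)^{-\alpha_p(r)}.$$
For $p=2$, these distributions satisfy Assumption 5 with $\mu=R_{\rm lsc}=1/2$, and $\mathrm{KL}\lesssim h^2$. The calculation for the squared loss then gives both terms for $\mathcal P_{\rm lsc}$.

For the remaining terms in $\mathcal P_p$, take $\lambda=1$, so that there is one atom. Let $\nu_\pm$ put mass $(1\pm\vartheta)/2$ at $3$ and the rest at $-3$. The risk has slope $\mp\vartheta$ on $[-2,2]$ and a minimizer in $[-3,3]$. Assumption 4 holds with $R=3$. The reduction applies with these minimizers in place of $\pm h$, and with $\Gamma=2\vartheta$, $\mathrm{TV}=\vartheta$ and $\mathrm{KL}\lesssim\vartheta^2$. Take $\vartheta$ to be a small multiple of $n^{-1/2}$ or of $(n\epsilon)^{-1}$.

**A fixed kernel and design.** If $\beta>\gamma$, let $\mathbb P(X=i)\propto i^{-\beta/\gamma}$ on $\mathbb N$, and let $k(i,j)=i^{-(1-\beta)/\gamma}\mathbf 1\{i=j\}$. Then $\mu_i\asymp i^{-1/\gamma}$, and $\sum_i\mu_i^\beta\phi_i(x)^2$ is constant.

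The atoms $d<i\le2d$ have masses of order $q$ and eigenvalues of order $\lambda$. Repeating the constructions on these atoms, with $Y=0$ elsewhere, changes only constants. The one-atom construction uses the atom $1$. ∎

## References

- Acharya, J., Sun, Z. and Zhang, H. (2021). Differentially private Assouad, Fano, and Le Cam. *ALT*.
- Arora, R., Bassily, R., Guzmán, C., Menart, M. and Ullah, E. (2022). Differentially private generalized linear models revisited. arXiv:2205.03014.
- Asadi, A. R. and Abbe, E. (2020). Chaining meets chain rule: multilevel entropic regularization and training of neural networks. *JMLR*. arXiv:1906.11148.
- Audibert, J.-Y. and Bousquet, O. (2007). Combining PAC-Bayesian and generic chaining bounds. *JMLR*.
- Błasiok, J., Bun, M., Nikolov, A. and Steinke, T. (2019). Towards instance-optimal private query release. *SODA*.
- Chaudhuri, K., Monteleoni, C. and Sarwate, A. (2011). Differentially private empirical risk minimization. *JMLR*.
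- Chen, F., Li, J., Rakhlin, A. and Simchi-Levi, D. (2025). Beyond covariance matrix: the statistical complexity of private linear regression. arXiv:2502.13115.
- Dwork, C., McSherry, F., Nissim, K. and Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. *TCC*.
- Dwork, C. and Roth, A. (2014). *The Algorithmic Foundations of Differential Privacy*.
- Feldman, V., Koren, T. and Talwar, K. (2020). Private stochastic convex optimization: optimal rates in linear time. *STOC*.
- Gaillard, P. and Gerchinovitz, S. (2015). A chaining algorithm for online nonparametric regression. *COLT*.
- Hall, R., Rinaldo, A. and Wasserman, L. (2013). Differential privacy for functions and functional data. *JMLR*.
- Hsu, D. and Sabato, S. (2016). Loss minimization and parameter estimation with heavy tails. *JMLR*.
- Kamath, G., Li, J., Singhal, V. and Ullman, J. (2019). Privately learning high-dimensional distributions. *COLT*.
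- Koltchinskii, V. and Lounici, K. (2017). Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli*.
- Lee, B., Park, C. and Ahn, J. (2025). Optimal differentially private kernel learning with random projection. arXiv:2507.17544.
- Li, X., Liu, D., Hashimoto, T., Inan, H., Kulkarni, J., Lee, Y. T. and Thakurta, A. (2022). When does differentially private learning not suffer in high dimensions? arXiv:2207.00160.
- Maciazek, T. (2026). Differential privacy of Gaussian process posterior sampling. arXiv:2606.17995.
- McSherry, F. and Talwar, K. (2007). Mechanism design via differential privacy. *FOCS*.
- Seeger, M., Kakade, S. and Foster, D. (2008). Information consistency of nonparametric Gaussian process methods. *IEEE Transactions on Information Theory*.
- Song, S., Steinke, T., Thakkar, O. and Thakurta, A. (2021). Evading the curse of dimensionality in unconstrained private GLMs. *AISTATS*.
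- Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*.
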